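# Weyl sequences along the Hilbert curve and other finite-state space-filling curves never have low discrepancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Weyl sequence $\{i\theta\}$, mapped into the cube $[0,1]^d$, $d\ge2$, by a space-filling curve, has been proposed as a source of sensors' positions. Simulations suggested that its star discrepancy $D_n^*$ is $O(\log^d n/n)$. We prove that this is false for every $\theta$ and every finite-state curve, including the Hilbert and Peano curves in all dimensions, and also for the planar Sierpiński curve. For each such curve there is $\delta>0$ such that $D_n^*\ge n^{-1+\delta}$ infinitely often. For self-similar curves (without time reversal) and algebraic irrational $\theta$, such as the Hilbert curve with the golden ratio, the bound holds for all large $n$. For an arbitrary measure-preserving curve with Hölder exponent $1/d$, it holds infinitely often for almost every $\theta$.

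**Keywords:** quasi-random sequences, space-filling curves, discrepancy, Mahler measure, Lyapunov exponents

## 1 Introduction

A space-filling curve (SFC) turns a sequence in an interval into a sequence in a cube, and orders the resulting points so that successive ones are close. Skubalska-Rafajłowicz and Rafajłowicz [16], [17] applied it to Weyl sequences and obtained extendable, well distributed positions for sensors. For the Hilbert curve and the golden ratio they computed $D_n^*$ for $n\le30\,000$ and fitted $0.2\log^2n/n$ for $d=2$ and $0.06\log^3n/n$ for $d=3$. Such rates would put the construction on a par with the Halton and Sobol sequences. They also underlie the tuning of the estimator in [17].

He and Owen [10] proved the upper bound $O(n^{-1/d})$ for stratified and van der Corput points on the Hilbert curve. Schretter et al. [15] compared van der Corput and golden ratio points on that curve. Inputs aligned with the subdivision of the curve give grid-like sets, which are easily seen to be poor. The golden ratio has no such alignment, and we know of no earlier lower bound for it beyond the logarithmic bounds, going back to Roth [13], that hold for all sequences.

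We show that on the classical curves every choice of $\theta$ loses a power of $n$. The loss is derived from continuity, which forces the gaps in the level sets of a coordinate to vary with the level. This variation makes certain Mahler measures grow exponentially, so the preimages of thin boxes have large Fourier coefficients at typical frequencies. We then show that every large frequency has a small multiple with the same property.

The matrix products used below are related to those in the spectral theory of substitutions. We refer to [3], [4] for these, and to [3] for their link with Mahler measures. Lacunary products and additive energy were used in [1] and [2], respectively, to obtain discrepancy lower bounds for almost all parameters. Other borrowed ideas are credited where they appear.

## 2 Sequences and their discrepancy

### 2.1 Definitions

Let $d\ge2$, $I_d=[0,1]^d$, and let $\mu_d$ be Lebesgue measure. We write $\{x\}$ for the fractional part, $\langle x\rangle$ for the distance to the nearest integer, and $e(x)=\exp(2\pi\mathrm ix)$. A box is a product of intervals. The discrepancy of $x_1,\dots,x_n\in I_d$ is
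$$D_n=\sup_R\Big|\frac{\#\{i\le n:x_i\in R\}}n-\mu_d(R)\Big|,$$
where $R\subset I_d$ runs over boxes. Restricting to boxes with a vertex at the origin gives $D_n^*$, and $D_n^*\le D_n\le2^dD_n^*$ (see [11]).

### 2.2 Weyl sequences along a curve

Given a curve $\Phi:[0,1]\to I_d$ and a real $\theta$, the points of [17] are, up to optional sorting,
$$x_i=\Phi(t_i),\qquad t_i=\{i\theta\},\qquad i=1,2,\dots\tag{1}$$
Unless stated otherwise, $D_n$ and $D_n^*$ refer to (1). We also use
$$\Delta_n(\theta)=\sup_{s,R}\big|\#\{1\le i\le n:\Phi(\{s+i\theta\})\in R\}-n\mu_d(R)\big|.$$
For irrational $\theta$ this is the supremum of the counting errors of all blocks of $n$ consecutive points, so it measures how well distributed (1) is.

## 3 Properties of space-filling curves

We consider continuous surjections $\Phi:[0,1]\to I_d$ having some of the following properties.

**SFC 1)** $\|\Phi(t)-\Phi(t')\|\le C_\Phi|t-t'|^{1/d}$.

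**SFC 2)** $\mu_1(\Phi^{-1}(A))=\mu_d(A)$ for all Borel sets $A\subset I_d$.

For the next two, fix an integer $b\ge2$ and put $B=b^d$. The intervals $[jB^{-k},(j+1)B^{-k}]$, $0\le j<B^k$, are the *cells of depth $k$*.

**SFC 3)** (*Finite-state curve.*) For every $k$, each cell of depth $k$ is mapped onto a cube of the grid of side $b^{-k}$, and different cells give different cubes. Rescaling a cell $J$ and its cube, by translations and positive dilations, gives a curve $\Phi_J:[0,1]\to I_d$. There are only finitely many different curves $\Phi_J$.

**SFC 4)** (*Self-similar curve.*) SFC 3 holds, and every $\Phi_J$ is $\Phi$ followed by a symmetry of the cube.

SFC 3 implies SFC 1 and SFC 2 by the standard arguments (see [10], [14]). The planar Hilbert curve, its $d$-dimensional version [5] and the Peano curves satisfy SFC 4. Variants that also reverse time in some cells satisfy SFC 3. The Sierpiński curve is built from triangles and is treated in Section 7.3.

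Unless stated otherwise, $c$, $C$ and implied constants are positive and depend only on $\Phi$.

## 4 Lower bounds for the discrepancy

**Theorem 1.** Let $\Phi$ satisfy SFC 3, or let it be the planar Sierpiński curve. There are $c,\delta>0$ such that for every real $\theta$ and every $n\ge1$
$$\Delta_n(\theta)\ge cn^\delta\qquad\text{and}\qquad\max_{j\le n}\,jD_j^*\ge cn^\delta.\tag{2}$$
In particular, $D_n^*\ge cn^{-1+\delta}$ for infinitely many $n$.

**Theorem 2.** Let $\Phi$ satisfy SFC 4. There is $\delta>0$ such that for every algebraic irrational $\theta$, and also for almost every $\theta$,
$$D_n^*\ge n^{-1+\delta}\qquad\text{for all }n\ge n_0(\theta,\Phi).$$

**Theorem 3.** Let $\Phi$ satisfy SFC 1 and SFC 2. There is $\delta>0$, depending only on $d$ and $C_\Phi$, such that (2) holds for almost every $\theta$, with $c=c(\theta,\Phi)>0$.

**Corollary 1.** For the curves of Theorem 1, the second inequality in (2) also holds when $(t_i)$ is the van der Corput sequence in any base, with $c$ depending on the base.

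*Remark 1.* The rate $D_n^*=O(n^{-1+\epsilon})$ for all $\epsilon>0$, used in [17] to choose the truncation point of the estimator, is thus unavailable for these curves. The consistency result of [17] is conditional on $D_n^*$ and is not affected. Our proofs give only a very small $\delta$, so there is no conflict with good performance for $n\le30\,000$. We do not determine the true exponent.

We first reduce the second inequality in (2) to the first.

**Lemma 1.** Assume SFC 1 and put $\mathcal D=\max\{jD_j:j\le2n^{d+2}\}$. Then $\Delta_n(\theta)\le4\mathcal D+C$.

*Proof.* We may take $n\ge2$. Suppose that the $n$ points $\Phi(\{s'+i\theta\})$ have counting error at most $E$ in every box, and that $0\le s'-s\le3n^{-d}$. The points with $\{s'+i\theta\}<3n^{-d}$ lie in a box of volume $O(n^{-d})$, so there are at most $E+C$ of them. The others move by $O(1/n)$ when $s'$ is replaced by $s$. Enlarging or shrinking boxes by $O(1/n)$ shows that
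$$\text{the counting error for the shift }s\text{ is at most }2E+C.\tag{3}$$

By Dirichlet's theorem there are coprime $a,l$ with $1\le l\le n^{d+2}$ and $|l\theta-a|\le n^{-d-2}$.

If $l\ge n^d$, the numbers $j\theta$, $0\le j<l$, leave gaps of at most $3n^{-d}$ modulo one. Each block $x_{j+1},\dots,x_{j+n}$ has error at most $2\mathcal D$, so (3) applies.

If $l<n^d$, then $t_l,t_{2l},\dots,t_{nl}$ lie in an interval of length $n^{-d-1}$. Their images lie in a box of volume $O(n^{-d-1})$, and $nl\le n^{d+1}$. Hence $\mathcal D\ge n-C\ge\Delta_n(\theta)-C$. ∎

*Proof of Corollary 1.* Let $n$ be a power of the base. The first $n^d$ blocks of $n$ terms are the shifts of $\{i/n\}$ by all multiples of $n^{-d-1}$. By (3),
$$\Delta_n(1/n)\le4\max_{j\le n^{d+1}}jD_j+C.$$
Now apply Theorem 1 with $\theta=1/n$. ∎

## 5 Level sets of a finite-state curve

In Sections 5, 6, 7.1 and 7.2 we assume SFC 3.

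### 5.1 States and columns

The *state* of a cell $J$ is the first coordinate of $\Phi_J$. It is a continuous map of $[0,1]$ onto itself. It is not monotone, because it oscillates by $1/b$ on each of $B>b$ cells.

The set of states at depth $k+1$ is determined by the set at depth $k$, so these sets are eventually periodic. Replacing $b$ by a power, we may assume that the same finite set $S$ of states occurs at every depth $k\ge1$.

A nonempty word $a$ in the digits $0,\dots,b-1$ names a closed $b$-adic interval $[a]$ of length $b^{-|a|}$. For $\psi\in S$, the *column* $\mathrm{Col}(\psi,a)$ is the set of indices $i$ such that $\psi$ maps the $i$-th cell of depth $|a|$ onto $[a]$. It has $(B/b)^{|a|}$ elements.

Let $M_{a,i}$ be the $S\times S$ matrix whose $(\psi,\psi')$ entry is $1$ if $i\in\mathrm{Col}(\psi,a)$ and the rescaled restriction of $\psi$ to that cell is $\psi'$, and is $0$ otherwise. With $\mathbf 1$ the column of ones, put
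$$M_a(z)=\sum_{0\le i<B^{|a|}}M_{a,i}z^i,\qquad F_a(z)=M_a(z)\mathbf 1.$$
Then $F_a(z)_\psi=\sum_{i\in\mathrm{Col}(\psi,a)}z^i$ and
$$M_{aa'}(z)=M_a(z^{B^{|a'|}})M_{a'}(z).\tag{4}$$

For real $\xi>0$ define
$$W(\xi)=\sup_R\Big|\int_0^1 1_R(\Phi(t))e(\xi t)\,dt\Big|.$$
Inside a cell of depth $k$ with state $\psi$, the subcells indexed by a column form the preimage of a box, up to a null set. Hence, for all $k\ge1$, $\psi$ and $a$,
$$2\pi\xi W(\xi)\ge|z-1|\,|F_a(z)_\psi|,\qquad z=e(\xi B^{-k-|a|}).\tag{5}$$
A longest cell of length at most $1/(2+2\xi)$ gives the trivial bound
$$W(\xi)\ge c/(1+\xi).\tag{6}$$

### 5.2 Continuity makes columns differ

Put $\mathcal S(a)=\{M_{a,i}:0\le i<B^{|a|}\}$. By (4), $\mathcal S(aa')=\mathcal S(a)\mathcal S(a')$, so these sets form a finite semigroup $\Sigma$.

Choose an idempotent $\iota=\mathcal S(o)$ for which $\iota\Sigma\iota$ is smallest. If $f\in\iota\Sigma\iota$ is idempotent, then $f\Sigma f=\iota\Sigma\iota$ by minimality, whence $\iota=f\iota=f$. Every element of $\Sigma$ has an idempotent power. Therefore there is $g\ge1$ with $\mathcal S((ouo)^g)=\iota$ for all words $u$.

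Call a word $w$ *neutral* if $\mathcal S(w)=\iota$. Concatenations of neutral words are neutral. Define a space of row vectors by
$$\mathcal N=\{y\in\mathbb Q^S:yM\mathbf 1=0\text{ for all }M\in\iota\}.$$
Since $\iota^2=\iota$, for every neutral $w$ we have
$$y\in\mathcal N\iff yF_w\equiv0\iff yM_{w,i}\in\mathcal N\text{ for all }i.\tag{7}$$
No unit vector $\mathbf e_\psi$ belongs to $\mathcal N$, because columns are nonempty.

The *pattern* $p_{y,w}$ is the sequence $(yM_{w,i}+\mathcal N)_{0\le i<B^{|w|}}$ in $\mathbb Q^S/\mathcal N$. By (7), the map $y+\mathcal N\mapsto p_{y,w}$ is well defined, linear and injective. The *reduced pattern* is obtained by deleting the initial zeros. Two neutral words of equal length *split* $y$ if their reduced patterns have the same first term and neither is a prefix of the other.

**Lemma 2.** There is $L$ such that every $y\notin\mathcal N$ is split by two neutral words of length $L$.

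*Proof.* **Step 1) Isolating a state.** Choose $y'=yM_{o,i}$ with $y'\mathbf 1\ne0$. Choose a point of $[0,1]$ at which the states take the largest number of distinct values. By continuity and maximality, on a neighbourhood of this point any two states either coincide or stay a positive distance apart.

On one class of coinciding states, the entries of $y'$ have a sum $\kappa\ne0$. Take a sufficiently small cell in the neighbourhood. The states of that class map it onto an interval $[u]$, and no other state maps it onto $[u]$. Thus
$$yM_{ou,i_0}=\kappa\,\mathbf e_\psi\tag{8}$$
for some index $i_0$ and state $\psi$.

**Step 2) Producing many gaps.** Since $\psi$ is not monotone, there are $\tau_1<\tau_2<\tau_3$ such that $\psi(\tau_2)$ is strictly above both $\psi(\tau_1)$ and $\psi(\tau_3)$, or strictly below both. For a level $x$ strictly separating $\psi(\tau_2)$ from the other two values, let $\gamma(x)$ be the length of the component of $\{\psi\ne x\}$ containing $\tau_2$. By continuity of $\psi$, the function $\gamma$ is strictly monotone. Fix a nondegenerate compact interval of such levels. On it $\gamma\ge2\gamma_0$ for some $\gamma_0>0$.

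Given $N$, choose $N$ disjoint nondegenerate closed subintervals of it. The values of $\gamma$ on different subintervals are a positive distance apart. Choose long words $u_1,\dots,u_N$ of equal length with $[u_j]$ inside the $j$-th subinterval, and write
$$w_j=(o\,u\,u_j\,o)^g=o\,u\,a_j.$$
The words $w_j$ are neutral. The words $a_j$ have a common length $\ell$, and $[a_j]\subset[u_j]$.

By (8), in the block of $B^\ell$ positions belonging to $i_0$, the support of $p_{y,w_j}$ is a translate of $\mathrm{Col}(\psi,a_j)$. If $x$ is interior to $[a_j]$, this column lists exactly the cells that meet $\psi^{-1}(x)$. So two consecutive points of the support lie at a distance within $2$ of $\gamma(x)B^\ell$. If the $u_j$ are long enough, these $N$ gap lengths are distinct and at least $\gamma_0B^\ell$.

A single pattern has at most $B^{|ou|}/\gamma_0$ gaps of this size. At least $N/|\iota|$ of our reduced patterns share their first term. If no two of the $w_j$ split $y$, all these patterns are prefixes of a longest one, which then contains all their gaps. This is impossible for large $N$.

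**Step 3) A common length.** If $w,w'$ split $y$ and $w''$ is neutral, then $ww''$ and $w'w''$ split $y$. Indeed, appending $w''$ replaces each term of a pattern by a block of fixed length, injectively, and replaces zero by a zero block.

Whether a given pair splits $y$ depends only on which of the vectors $yM$ and $y(M-M')$, with $M,M'\in\iota$, lie in $\mathcal N$. There are finitely many cases. Take for $L$ a common multiple of the lengths obtained for them. ∎

### 5.3 Growth of the Mahler measure

For a nonnegative trigonometric polynomial $G$ put
$$\mathfrak M(G)=\exp\int_0^1\log G(e(x))\,dx.$$
We use two classical facts.

- $\mathfrak M(G_1+G_2)\ge\mathfrak M(G_1)+\mathfrak M(G_2)$, by the arithmetic-geometric mean inequality applied to $G_i/(G_1+G_2)$.
- $\mathfrak M(|P|^2)\ge1$ if the lowest nonzero coefficient of a Laurent polynomial $P$ is an integer, by Jensen's formula.

Let $\mathcal L$ be the set of neutral words of length $L$, and let $\lambda=1+1/(2|\mathcal L|)$.

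**Proposition 1.** For every $\psi\in S$ and $m\ge1$,
$$\mathfrak M\Big(|\mathcal L|^{-m}\sum_{a\in\mathcal L^m}|F_a(z)_\psi|^2\Big)\ge\lambda^{m-1}.$$

*Proof.* Call a Laurent polynomial $Y(z)$ with coefficients in $\mathbb Q^S$ *admissible* if it has a coefficient outside $\mathcal N$, and the lowest such coefficient lies in $\mathbb Z^S+\mathcal N$. Put
$$G_m(Y)=|\mathcal L|^{-m}\sum_{a\in\mathcal L^m}|Y(z^{B^{Lm}})F_a(z)|^2.$$
We prove by induction that $\mathfrak M(G_m(Y))\ge\lambda^{m-1}$ for all admissible $Y$. The proposition is the case $Y=\mathbf e_\psi$.

For $m=1$, (7) shows that each $Y(z^{B^L})F_a(z)$ is nonzero and that its lowest nonzero coefficient is an integer. The two facts above give the claim.

For the inductive step, put $Y_w(z)=Y(z^{B^L})M_w(z)$. By (4),
$$G_{m+1}(Y)=|\mathcal L|^{-1}\sum_{w\in\mathcal L}G_m(Y_w).$$
Let $y\in\mathbb Z^S$ represent the lowest coefficient of $Y$ outside $\mathcal N$. Modulo $\mathcal N$, the coefficients of $Y_w$ consist of zeros, then $p_{y,w}$, then further terms. Hence $Y_w$ is admissible.

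Take $w,w'\in\mathcal L$ that split $y$. Choose $k$ so that the two reduced patterns start at the same position in $Y_w$ and $z^kY_{w'}$, and put
$$U=\tfrac12(Y_w+z^kY_{w'}),\qquad V=Y_w-z^kY_{w'}.$$
Then $U$ is admissible because the first terms agree. Also $V$ is admissible, because the first disagreement occurs inside both patterns, where all terms have integer representatives. On the unit circle the parallelogram law gives
$$G_m(Y_w)+G_m(Y_{w'})=2G_m(U)+\tfrac12G_m(V).$$
Superadditivity now yields
$$\mathfrak M(G_{m+1}(Y))\ge|\mathcal L|^{-1}\big(|\mathcal L|-2+2+\tfrac12\big)\lambda^{m-1}=\lambda^m.\qquad∎$$

## 6 From typical frequencies to all frequencies

Proposition 1 is an average over frequencies, whereas $\theta$ selects particular ones. We treat separately the frequencies that have a long run of zero digits.

### 6.1 Frequencies with a long run

**Lemma 3.** There are integers $K_0,r_0\ge1$ with the following property. If $k\ge r>r_0$ are integers, $\xi\ge B^k$ and $\langle\xi B^{-k}\rangle\le B^{-r}$, then
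$$h\xi W(h\xi)\ge c(B/b)^r\qquad\text{for some integer }1\le h\le B^{K_0}.$$

*Proof.* Let $p$ be a prime occurring in $B$ with exponent $v\ge1$, and let $\nu$ be a probability vector on $S$. We claim that there are a word $a$, of some length $K$, and a root of unity $\zeta\ne1$ of order dividing $p^{v(K-1)}$, such that $\nu F_a(\zeta)\ne0$.

Otherwise, for every $a$, the sums of the coefficients of $\nu F_a$ over the residue classes modulo $p^{v(|a|-1)}$ are all equal. These are homogeneous linear equations in $\nu$ with integer coefficients. They therefore have a nonzero solution $y$ in nonnegative integers. For every $K$ and $|a|=K$ it follows that
$$p^{v(K-1)}\ \text{ divides }\ yF_a(1)=(y\mathbf 1)(B/b)^K.\tag{9}$$
But the exponent of $p$ on the right is $vK(1-1/d)+O(1)$. This proves the claim. By compactness we may require $K\le K_0$ and $|\nu F_a(\zeta)|\ge c_0>0$, uniformly in $p$ and $\nu$.

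Write $\xi=uB^k+\rho$ with an integer $u\ge1$ and $|\rho|\le B^{k-r}$. Increasing $k$, we may assume $B\nmid u$. Choose $p$ with $p^v\nmid u$. Fix a state $\psi$ and a word $w$ of length $r-r_0$, and apply the claim to
$$\nu=(B/b)^{-|w|}\,\mathbf e_\psi M_w(1).$$
The order of $e(uB^{-K})$ is divisible by $p^{v(K-1)}$, so $\zeta=e(huB^{-K})$ for some $1\le h\le B^K$. Since $\zeta^{B^K}=1$, (4) gives
$$|F_{wa}(\zeta)_\psi|\ge c_0(B/b)^{|w|}.$$

The point $z=e(h\xi B^{-k-K})$ satisfies $|z-\zeta|\le2\pi B^{-r}$. The polynomial $(F_{wa})_\psi$ has $(B/b)^{|w|+K}$ terms, of degree less than $B^{|w|+K}$. Hence
$$|F_{wa}(z)_\psi-F_{wa}(\zeta)_\psi|\le2\pi B^{2K_0-r_0}(B/b)^{|w|}.$$
For a sufficiently large fixed $r_0$ we get $|F_{wa}(z)_\psi|\ge c(B/b)^r$ and $|z-1|\ge c$. Apply (5) at depth $k-r+r_0$. ∎

### 6.2 Frequencies with typical blocks of digits

Let $Tx=B^Lx$ modulo one. On complex $S\times S$ matrices, with the Frobenius norm, define the linear operators
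$$A(x)\Gamma=|\mathcal L|^{-1}\sum_{w\in\mathcal L}M_w(e(x))\,\Gamma\,M_w(e(x))^*,\qquad A_m(x)=A(T^{m-1}x)\cdots A(x).$$
By (4),
$$\Gamma_m(x):=A_m(x)(\mathbf 1\mathbf 1^T)=|\mathcal L|^{-m}\sum_{a\in\mathcal L^m}F_a(e(x))F_a(e(x))^*.$$
Proposition 1 gives $\int_0^1\log\|\Gamma_m\|\ge(m-1)\log\lambda$, while $\log\|\Gamma_m\|\le Cm$ everywhere. So there is $p_0>0$ such that, for large $m$, we have $\|\Gamma_m\|\ge\lambda^{m/2}$ on a set of measure at least $2p_0$.

Let $s_1\ge s_2\ge\dots$ denote singular values, completed by zeros. The map $T$ is ergodic and $A$ is bounded. The Furstenberg–Kesten theorem [8], applied to exterior powers, shows that $m^{-1}\log s_j(A_m(x))$ converges almost everywhere to a constant $\chi_j\in[-\infty,\infty)$. By the previous paragraph, $\chi_1>0$.

Let $\ell$ be the number of positive $\chi_j$. Fix $\eta$ with $0<9\eta<\min(\chi_\ell,\frac12\log\lambda)$, and put $\epsilon=\exp(-\eta m)$. Call $x$ *regular* if
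$$s_\ell(A_m(x))\ge\epsilon^{-8},\qquad s_{\ell+1}(A_m(x))\le\epsilon^{-1},$$
$$\|\wedge^\ell A_{2m}(x)\|\ge\epsilon\,\|\wedge^\ell A_m(T^mx)\|\,\|\wedge^\ell A_m(x)\|.$$
Call $x$ *expanding* if $\|\Gamma_m(x)\|\ge\epsilon^{-8}$ and $\langle x\rangle\ge\epsilon$.

As $m\to\infty$, the three inequalities defining regularity hold with an additive margin $\epsilon$ on a set of measure $1-o(1)$. The other two hold with that margin on a set of measure at least $p_0$. Both sides of each inequality have Lipschitz constant $\exp(O(m))$.

Consequently there is a fixed integer $C_1\ge1$ with the following property. If the circle is cut into $Q=B^{C_1m}$ equal arcs, then
$$\begin{aligned}&\text{all but }o(Q)\text{ arcs consist of regular points, and}\\&\text{at least }p_0Q\text{ arcs consist of expanding points.}\end{aligned}\tag{10}$$

The next lemma is a form of the avalanche principle of Goldstein and Schlag [9]; see also [6].

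**Lemma 4.** Let $m$ be large. If $x$ is expanding and $T^{im}x$ is regular for $0\le i<N$, then $\|\Gamma_{Nm}(x)\|\ge\epsilon^{-6N}$.

*Proof.* For $1\le i\le N$, use the singular value decomposition to write $A_m(T^{(i-1)m}x)=U_i+E_i$, where $U_i$ carries the $\ell$ largest singular values. Let $P_i$ be the orthogonal projection onto $(\ker U_i)^\perp$.

The difference $\wedge^\ell(U_i+E_i)-\wedge^\ell U_i$ has norm at most $\epsilon^7\|\wedge^\ell U_i\|$. Regularity therefore gives, for $i<N$,
$$\frac{\|\wedge^\ell(U_{i+1}U_i)\|}{\|\wedge^\ell U_{i+1}\|\,\|\wedge^\ell U_i\|}\ge\epsilon-2\epsilon^7\ge\frac\epsilon2.$$
The left side is the product of the singular values of $P_{i+1}$ restricted to the range of $U_i$. Each of them is at most one. Hence $\|P_{i+1}v\|\ge\epsilon\|v\|/2$ on that range.

Put $v_i=\Gamma_{im}(x)$, with $v_0=\mathbf 1\mathbf 1^T$. We show by induction that $\|E_iv_{i-1}\|\le\epsilon^2\|v_i\|$. For $i=1$ this holds because $x$ is expanding. If it holds for $i$, then
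$$\|P_{i+1}v_i\|\ge\big(\tfrac\epsilon2(1-\epsilon^2)-\epsilon^2\big)\|v_i\|\ge\epsilon^2\|v_i\|.$$
The ranges of $U_{i+1}$ and $E_{i+1}$ are orthogonal, so $\|v_{i+1}\|\ge\epsilon^{-6}\|v_i\|$. Also $\|E_{i+1}v_i\|\le\epsilon^{-1}\|v_i\|\le\epsilon^5\|v_{i+1}\|$. This completes the induction and gives the stated growth. ∎

### 6.3 Every large frequency has a good multiple

Put
$$r=8C_1m,\qquad H=B^r=Q^8,\qquad H_1=8B^{K_0}Q.$$
Fix $N$, independent of $m$, such that $\epsilon^{-N}\ge H^3$, and put $k_0=r+LNm$.

**Proposition 2.** For all large $m$ and every real $q\ge B^{k_0}$, at least one of the following holds.

(a) $hqW(hq)\ge H^3$ for at least $p_0H/5$ integers $1\le h\le H$.

(b) $hqW(hq)\ge cQ^4$ for some integer $1\le h\le H_1$.

*Proof.* For $0\le i<N$ put $k_i=k_0-Lmi$ and $\beta_i=qB^{-k_i}$. Choose coprime $a_i,l_i$ with $1\le l_i\le H$ and $|l_i\beta_i-a_i|\le1/H$.

If some $l_i<8Q$, apply Lemma 3 with $\xi=l_iq$ and $k=k_i$. Since $(B/b)^r\ge H^{1/2}=Q^4$, we obtain (b).

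Suppose that all $l_i\ge8Q$. For $h\le H$, the point $h\beta_i$ is within $1/l_i$ of $ha_i/l_i$. Thus $l_i$ consecutive values of $h$ put between $l_i/Q-3$ and $l_i/Q+3$ points into each arc. Altogether each arc receives between $H/(4Q)$ and $3H/Q$ of the points $h\beta_i$.

Now $T^{im}(h\beta_0)=h\beta_i$ modulo one, and $N$ is fixed. By (10), at least $p_0H/4-o(H)$ values of $h$ make $x=h\beta_0$ satisfy the assumptions of Lemma 4. For each of them there are $a\in\mathcal L^{Nm}$ and $\psi$ with
$$|F_a(e(x))_\psi|\ge|S|^{-1/2}\epsilon^{-3N}.$$
Inequality (5) at depth $r$ gives $hqW(hq)\ge c\,\epsilon^{1-3N}\ge H^3$, which is (a). ∎

## 7 Proofs of Theorems 1 and 2

### 7.1 Finite-state curves

Put $\sigma_n(\xi)=\sum_{i=1}^ne(i\xi\theta)$.

**Proposition 3.** There are $\delta,X_0>0$, depending only on $\Phi$, with the following property. If $\theta$ is real, $k\ge0$ is an integer and $X=nB^{-k}\ge X_0$, then some integer $1\le\xi\le nX$ satisfies
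$$B^{-k}|\sigma_n(\xi)|\,W(\xi B^{-k})\ge X^\delta.\tag{11}$$

*Proof.* Take the largest $m$ with $B^{k_0}\le\sqrt X$. Then $Q\ge X^\delta$ for a fixed $\delta>0$, and $2H_1\le H\le\sqrt X$. It suffices to make the left side of (11) at least $Q$.

Choose an integer $1\le q\le2nH_1$ with $\omega:=n\langle q\theta\rangle\le1/(2H_1)$, and put $q'=qB^{-k}\le2XH_1$. We shall take $\xi=hq$ with $h\le H$, so that $\xi\le nX$. Summing the geometric series gives
$$|\sigma_n(hq)|\ge\frac n2\quad\text{if }h\omega\le\frac12,\qquad|\sigma_n(hq)|\ge\frac{n\langle h\omega\rangle}{2h\omega}\quad\text{otherwise}.\tag{12}$$

If $q'<\sqrt X$, take $h=1$. By (6), the left side of (11) is at least $c\sqrt X\ge Q$. Otherwise Proposition 2 applies to $q'$.

In case (b) we have $h\omega\le1/2$, and the left side of (11) is at least
$$\frac X2\cdot\frac{cQ^4}{2XH_1^2}\ge Q.$$

In case (a), discard those $h\le H$ with $h\omega>1/2$ and $\langle h\omega\rangle<1/Q$. If there are any, their number is at most $2H\omega\,(2/(Q\omega)+1)=o(H)$. So some $h$ from (a) remains, and (12) gives $|\sigma_n(hq)|\ge n/H$ for it. The left side of (11) is then at least
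$$\frac XH\cdot\frac{H^3}{2XHH_1}=\frac H{2H_1}\ge Q.\qquad∎$$

*Proof of Theorem 1 under SFC 3.* Let $f(t)=1_R(\Phi(\{t\}))$. For an integer $\xi\ge1$,
$$\int_0^1\Big(\sum_{i=1}^nf(s+i\theta)-n\mu_d(R)\Big)e(\xi s)\,ds=\overline{\sigma_n(\xi)}\int_0^1f(t)e(\xi t)\,dt.$$
Hence $\Delta_n(\theta)\ge|\sigma_n(\xi)|W(\xi)$. Proposition 3 with $k=0$ gives $\Delta_n(\theta)\ge n^\delta$ for $n\ge X_0$. Lemma 1 gives the second inequality in (2), with a smaller $\delta$. Bounded $n$ are covered by adjusting $c$, since $nD_n\ge1$. ∎

### 7.2 Self-similar curves

We prove Theorem 2 for every $\theta$ such that
$$\langle lB^k\theta\rangle\ge B^{-k/2}\qquad\text{for all large }k\text{ and all integers }1\le l\le B^{k/4}.\tag{13}$$
Almost every $\theta$ satisfies (13), by the Borel–Cantelli lemma. For algebraic irrational $\theta$ it follows from Ridout's theorem [12], which gives $\langle lB^k\theta\rangle\ge c(\theta,B,\kappa)\,l^{-1}(lB^k)^{-\kappa}$ for every $\kappa>0$.

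Let $n$ be large, put $\alpha=1/(10d+20)$, and choose $k$ with $n^\alpha\le X=nB^{-k}<Bn^\alpha$. Put $u_i=\{iB^k\theta\}$.

By Dirichlet's theorem and (13), $B^k\theta$ is within $l^{-2}$ of a reduced fraction whose denominator satisfies $B^{k/4}<l\le2B^{k/2}$. Any $l$ consecutive terms $u_i$ thus have discrepancy $O(1/l)$. Koksma's inequality [11] gives, for $j\le n$ and $g$ of finite total variation $\mathcal V(g)$,
$$\Big|\sum_{i\le j}g(u_i)-j\int_0^1g\Big|\le C(n/l+l)\,\mathcal V(g)\le Cn^{4/5}\,\mathcal V(g).\tag{14}$$

Take $\xi$ from Proposition 3 and put $\xi'=\xi B^{-k}\le X^2$. Since $W\le1$ and $|\sigma_n|\le n$, (11) implies
$$\langle\xi\theta\rangle\le B^{-k}=X/n,\qquad W(\xi')\ge1/X.$$
The first inequality and (13) show that $B^k\nmid\xi$.

By the second, rounding the faces of a nearly extremal box gives a box $R$, made of grid cubes of side comparable to $1/X$, that attains at least $W(\xi')/2$. Let $f$ be the indicator of the union of the corresponding half-open cells, and put $g(u)=f(u)e(\xi'u)$. Then
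$$\Big|\int_0^1g\Big|\ge W(\xi')/2,\qquad\mathcal V(g)=O(X^d).$$

For $0\le j<B^k$, let $Z_j$ be the sum of $f(u_i)$ over those $i\le n$ with $\lfloor B^kt_i\rfloor=j$. By SFC 4, the copy of our union of cells inside the $j$-th cell of depth $k$ is mapped onto a box of volume $B^{-k}\mu_d(R)$, up to its boundary. The number $Z_j$ lies between the numbers of points in the interior and in the closure of that box. Hence $|Z_j-X\mu_d(R)|\le nD_n$.

Since $\sum_je(-j\xi B^{-k})=0$, it follows that
$$nD_n\ge B^{-k}\Big|\sum_jZ_je(-j\xi B^{-k})\Big|=B^{-k}\Big|\sum_{i\le n}g(u_i)e(-i\xi\theta)\Big|.$$
By (14), partial summation and $n\langle\xi\theta\rangle\le X$, the last sum equals
$$\overline{\sigma_n(\xi)}\int_0^1g+O(n^{4/5}X^{d+1}).$$
Therefore $nD_n\ge X^\delta/2-O(X^{d+2}n^{-1/5})\ge n^{\alpha\delta}/4$. This proves Theorem 2 with exponent $\alpha\delta/2$. ∎

### 7.3 The Sierpiński curve

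Here $b=2$ and $B=4$. Take as cells of depth $k$ the intervals of the partition of mesh $4^{-k}/2$. Each is mapped onto a triangle that is half of a grid square of side $2^{-k}$ (see [14]). The states are again finitely many continuous surjections, and (4) holds. Columns are nonempty and have at most $2b^{|a|}$ elements.

Sections 5.2, 5.3 and 6.2 apply unchanged. Cubes were used in only three other places.

- *Inequality (5).* A column now fills a box and one extra triangle. So (5) holds with $|F_a(z)_\psi|-1$ in place of $|F_a(z)_\psi|$, and with $\xi/2$ in place of $\xi$ in the formula for $z$.
- *Inequality (6).* The two middle subcells of any cell fill a square, which replaces the single cube.
- *Lemma 3.* Divisibility in (9) fails because $p^{v(K-1)}=B^{K-1}$, while $0<yF_a(1)\le2(y\mathbf 1)b^K$. We choose $w$ whose column has at least the average size $(B/b)^{|w|}$, and normalize $\nu$ by its actual size.

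Thus Proposition 2 holds for the function $\xi\mapsto W(2\xi)$, and hence for $W$ when $q\ge2B^{k_0}$. Section 7.1 then applies, with $m$ chosen by $2B^{k_0}\le\sqrt X$. This completes the proof of Theorem 1. ∎

## 8 Arbitrary Hölder curves

We now prove Theorem 3. The energy bound in Step 1 follows the method of Dyatlov and Zahl [7]. The idea of passing from small energy to large discrepancy comes from [2].

For a finite $A\subset\mathbb Z$, let $\mathcal E(A)$ count the solutions of $a_1+a_2=a_3+a_4$ in $A$. We use the following consequence of the theorems of Balog–Szemerédi, Freiman and Szemerédi (see [18]). For all $\kappa>0$ and $l$, every sufficiently large $A$ with $\mathcal E(A)\ge\kappa|A|^3$ contains an arithmetic progression of length $l$.

Let $\Lambda$ be a large integer. For $j\ge1$ put $K=\Lambda^j$, $\rho=K^{-1/d}$ and
$$E=\Phi^{-1}([0,\rho]\times I_{d-1}).$$
Let $f$ be the periodized indicator of $E$, and put $w_k=|\hat f(k)|^2$.

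**Step 1) Small energy.** Suppose that $l$ non-overlapping intervals of length $r\ge1/K$ meet $E$ and lie in a subinterval of $[0,1]$ of length $r'$. By SFC 1, their images lie in a box of volume $Cr^{1/d}(r')^{1-1/d}$. By SFC 2,
$$l\le C(r'/r)^{1-1/d},\tag{15}$$
where $C$ depends only on $d$ and $C_\Phi$.

For a $\Lambda$-adic interval of level $i<j$, let $A\subset\{0,\dots,\Lambda-1\}$ index its children that meet $E$. By (15), $|A|\le C\Lambda^{1-1/d}$. A progression of length $l+1$ in $A$ gives $l$ adjacent intervals of equal length meeting $E$, so $l\le C^d$. We can therefore fix $\Lambda=\Lambda(d,C_\Phi)$ such that all these sets satisfy
$$\mathcal E(A)\le\tfrac16\Lambda^{3-3/d}.$$

Let $\tau_1,\dots,\tau_4\in E\cap[0,1)$ satisfy $\tau_1+\tau_2-\tau_3-\tau_4=\nu\in\{-1,0,1\}$. At each level $i$, the indices $u_s=\lfloor\Lambda^i\tau_s\rfloor$ satisfy
$$|u_1+u_2-u_3-u_4-\nu\Lambda^i|\le1.$$
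Given $\nu$ and the indices at one level, the next four digits thus solve one of three equations $a_1+a_2-a_3-a_4=\text{const}$. By Hölder's inequality, each has at most $\frac16\Lambda^{3-3/d}$ solutions.

So at most $3\cdot2^{-j}K^{3-3/d}$ quadruples of indices occur at level $j$, and
$$\sum_kw_k^2=\iiint f(\tau_1)f(\tau_2)f(\tau_3)f(\tau_1+\tau_2-\tau_3)\,d\tau_1d\tau_2d\tau_3\le3\cdot2^{-j}\rho^3.\tag{16}$$

**Step 2) Mass at low frequencies.** By SFC 1 and SFC 2, $\|f(\cdot+u)-f\|_2^2\le Cu^{1/d}$. Averaging over $0\le u\le K^{-2}$ and using Parseval's identity gives $\sum_{k>K^2}w_k\le C\rho^2$. Since $\sum_{k\ge1}w_k=(\rho-\rho^2)/2$, for large $j$ we have
$$\sum_{1\le k\le K^2}w_k\ge\rho/3.$$

**Step 3) Averaging over $\theta$.** Let $n_j=\lceil2^{j/2}/\rho\rceil$, let $\chi$ be the indicator of $\langle x\rangle\le1/(2n_j)$, and put
$$Z(\theta)=\sum_{1\le k\le K^2}w_k\,\chi(k\theta).$$
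For $\theta$ uniform in $[0,1]$, the mean of $Z$ is at least $\rho/(3n_j)$.

Write $k=gk'$ and $l=gl'$ with $g=\gcd(k,l)$. The covariance of $\chi(k\theta)$ and $\chi(l\theta)$ is $\sum_{h\ne0}\hat\chi(hk')\hat\chi(hl')$. Since $|\hat\chi(h)|\le\min(1/n_j,1/|h|)$, the Cauchy–Schwarz inequality bounds it by $4/(n_j\sqrt{k'l'})$. Applying Cauchy–Schwarz again, and then the divisor bound, we get
$$\operatorname{Var}Z\le\frac4{n_j}\sum_g\Big(\sum_{h\le K^2/g}\frac{w_{gh}}{\sqrt h}\Big)^2\le\frac{K^{o(1)}}{n_j}\sum_kw_k^2.$$
By (16) and Chebyshev's inequality, the event $Z<\rho/(6n_j)$ has probability at most $K^{o(1)}2^{-j/2}$. This is summable in $j$. Hence, for almost every $\theta$, we have $Z(\theta)\ge\rho/(6n_j)$ for all large $j$.

For such $\theta$ and $j$, and for $n_{j-1}<n\le n_j$, Parseval's identity gives
$$\Delta_n(\theta)^2\ge\sum_{k\ne0}w_k|\sigma_n(k)|^2\ge\frac{n^2}4Z(\theta)\ge c\,2^{j/2}.$$
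Since $n_j\le2(\sqrt2\,\Lambda^{1/d})^j$, this is the first inequality in (2), with $\delta$ depending only on $d$ and $C_\Phi$. Lemma 1 gives the second. ∎
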